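\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Cached stochastic gradients for non-separable optimization escape saddle points in polynomial time when the tangent kernel is dense and nonsingular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider objectives $\mathcal L(\theta)=F(Y(\theta))$ in which a smooth nonconvex function $F$ couples $N$ model outputs. Li and Wu gave a local analysis of two mini-batch gradients for such objectives: an ideal gradient $G$, which uses the current outputs, and a cheaper surrogate $H$, which reads them from a stale cache. We show that staleness makes $H$ escape saddle points. Suppose that batches are independent uniform sets of fewer than $N/2$ scalar outputs, and that on a ball of polynomial radius the tangent kernel is uniformly positive definite with entries bounded away from zero. Then, from every non-stationary start, $H$ with a small constant step size reaches an approximate second-order stationary point of $F$ in polynomially many steps with high probability. No noise is injected, and nothing is assumed about the saddle points or the gradient noise. On an explicit instance satisfying the same assumptions, $G$ needs exponentially many steps for every batch size and every step size at most one. For linear models, the guarantee for $H$ fails if a single kernel entry vanishes or if two outputs are always sampled together. As an application, $H$ trains a polynomially wide two-layer network with a shared output bias and a positive definite limiting kernel to a near-optimal low-rank Gram approximation from Gaussian initialization. Under an eigenvalue gap it converges linearly to a global minimizer.
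\end{abstract}

\section{Introduction}

Spectral embedding, contrastive learning and pairwise models lead to objectives
\[
\mathcal L(\theta)=F(Y(\theta)),
\]
where $Y(\theta)\in\R^N$ lists the outputs of a model on the whole data set and $F$ is not a sum over samples. Even one entry of $\nabla F$ may depend on all outputs. The \emph{ideal} mini-batch gradient $G$ recomputes all outputs at every step. The \emph{cached surrogate} $H$ reads them from a table and refreshes only the sampled entries. Both constructions appear in SpecNet2 \cite{specnet}, and Li and Wu \cite{liwu} formulated them for general $F$.

Li and Wu proved that both methods converge with a constant step size if the tangent kernel is positive definite, the initial gap is small, and a Kurdyka--\L{}ojasiewicz inequality holds relative to the minimum value. These hypotheses exclude saddle points, whereas the motivating spectral objectives have many. The global convergence theorem of \cite{specnet} concerns an iteration on the output matrix itself, where the cache is exact. This leaves two questions. Does the cached method reach the region where the local theory applies? If so, how long does it take?

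The known results on saddle points do not answer these questions. Randomly initialized first-order methods avoid strict saddles almost surely \cite{lee}, but gradient descent can need exponential time \cite{du}. The standard polynomial bounds either inject perturbations \cite{ge,jin} or assume that the stochastic gradient excites the directions of negative curvature \cite{daneshmand,fang}. The analysis of asynchronous coordinate descent in \cite{bornstein} also injects perturbations, and treats delays as an error. A uniform lower bound on the noise is false for $G$ and $H$: with an exact cache, every batch gradient vanishes at every stationary point of $F$.

The closest results for vanishing noise are asymptotic. Chen, Li and Lu \cite{cll} proved that randomized coordinate descent with random step sizes almost surely avoids strict saddles from every start that is not itself such a saddle. They assume that every coordinate direction has a component in the unstable subspace of every saddle. Chen, Li and Li \cite{cll2} removed this assumption for almost every start and nondegenerate saddles. Qiu, Ma, Milzarek and Zhang \cite{qiu} gave a general framework for almost-sure avoidance without excitation.

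We show that the cache supplies the missing excitation. If the kernel $K=JJ^\top$ of the output Jacobian $J$ has no zero entry, a step on one sample makes every other cache entry stale. We prove that the resulting fluctuations reach an unstable direction, whatever the Hessian of $F$ is. They are proportional to the gradient, so they leave no noise floor at a minimizer. The contributions are as follows.
\begin{itemize}
\item Let $F$ be bounded below with bounded and Lipschitz Hessian near a sublevel set. Let $K$ be uniformly positive definite, with entries bounded away from zero, on a ball of polynomial radius. Then $H$ finds an approximate second-order stationary point in polynomial time from every non-stationary start, with high probability (Theorem~\ref{t:main}). If $F$ has negative curvature wherever a Polyak--\L{}ojasiewicz inequality fails, $H$ converges linearly to a global minimizer (Theorem~\ref{t:linear}).
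\item On an explicit instance satisfying these assumptions, $G$ needs more than $1.1^N$ steps with high probability, from every start in $[-1,1]^N$ and for every step size at most one (Theorem~\ref{t:lower}). The surrogate can therefore be exponentially faster than the gradient it approximates.
\item For linear models and worst-case starts, the condition on the kernel entries is necessary (Proposition~\ref{p:sharp}). Adding one shared bias parameter enforces it (Remark~\ref{r:bias}).
\item For Gram approximation we obtain a global guarantee for polynomially wide two-layer networks with a shared bias and a positive definite limiting kernel (Theorem~\ref{t:net}).
\end{itemize}
All positive results use independent uniform batches of fewer than $N/2$ \emph{scalar} outputs, an inverse-polynomial step size and exact arithmetic. Sampling whole rows of a vector-valued output is not covered, and Proposition~\ref{p:sharp} shows that the main theorem is false for it. The polynomials have large degree, and we have not optimized it.

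Section~\ref{s:alg} defines the algorithms. Section~\ref{s:G} treats the ideal gradient and Section~\ref{s:H} the cached surrogate. Section~\ref{s:net} gives the application and Section~\ref{s:end} concludes. The proofs are in Appendix~\ref{app}.

\section{The stochastic gradient algorithms}\label{s:alg}

\subsection{Setup}
Let $F\in C^2(\R^N)$ with $F^*=\inf F>-\infty$. Let $Y:\R^s\to\R^N$ be continuously differentiable, with Jacobian $J(\theta)$ and tangent kernel $K(\theta)=J(\theta)J(\theta)^\top$. A model with $d$ outputs on each of $n$ samples is flattened, so that $N=nd$. We write $y_i$ for the entries of $Y$, $u_i$ for the standard basis vectors and $\one$ for the all-ones vector. Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

A point $Y$ is an \emph{$(\epsilon,\gamma)$-second-order stationary point}, or $(\epsilon,\gamma)$-SOSP, if
\[
\|\nabla F(Y)\|\le\epsilon\qquad\text{and}\qquad\nabla^2F(Y)\succeq-\gamma I.
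\]

\subsection{Ideal and surrogate updates}
The batches $\B_0,\B_1,\dots$ are independent uniform $b$-element subsets of $\{1,\dots,N\}$. Put $p=b/N$ and $\mathcal F_k=\sigma(\B_0,\dots,\B_{k-1})$. Let $P_\B$ be the coordinate projection onto $\B$, and abbreviate $P_k=P_{\B_k}$, $Y_k=Y(\theta_k)$ and $g_k=\nabla F(Y_k)$. The ideal method is
\begin{equation}\tag{$G$}
\theta_{k+1}=\theta_k-\eta J(\theta_k)^\top P_kg_k .
\end{equation}
The cached method starts from $\tilde Y_0=Y_0$ and iterates
\begin{equation}\tag{$H$}
h_k=\nabla F(\tilde Y_k),\qquad
\theta_{k+1}=\theta_k-\eta J(\theta_k)^\top P_kh_k,\qquad
\tilde Y_{k+1}=P_kY_{k+1}+(I-P_k)\tilde Y_k .
\end{equation}
This is the fully cached surrogate used in the experiments of \cite{liwu}, applied to scalar outputs. A step evaluates the model only on the batch. The cache error is $e_k=\tilde Y_k-Y_k$.

\subsection{Example of the effect of staleness}
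Suppose that all outputs contain a common bias parameter $c$ and that $F$ depends only on differences of outputs. Mini-batch steps move $c$ at random, but $g_k$ does not depend on $c$. The cache entries were written at different times and contain different values of $c$. Hence $h_k$ is a gradient at a point that is perturbed coordinate by coordinate.

This observation is only a motivation. The same batches generate both the perturbation and the gradient steps, and their effects on an unstable direction could cancel. Lemma~\ref{l:excite} shows that the cancellation cannot persist for eight steps.

\section{An exponential lower bound for the ideal per-batch gradient}\label{s:G}

The instance below uses the mechanism of Du et al.\ \cite{du}: while the iterates wait at one saddle, the coordinate needed to leave the next saddle contracts. We realize this mechanism by a trigonometric polynomial and add a shared bias.

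\subsection{Notation and construction}
Let $n=N-1$ and $\theta=(x_1,\dots,x_n,c)$. The model is linear:
\begin{equation}\label{e:model}
y_j=x_j+c\quad(j\le n),\qquad y_N=c .
\end{equation}
Every entry of $K$ equals $1$ or $2$, and $(2N)^{-1}I\preceq K\preceq(N+1)I$. Put $t_j=\sin^2(x_j/2)$ for $1\le j\le n$, with $t_0=1$ and $t_{n+1}=0$. Define
\begin{equation}\label{e:chain}
F(Y)=\sum_{j=1}^n(3-4t_{j-1})\,t_j,\qquad x_j=y_j-y_N .
\end{equation}

\subsection{Main theorems and lemmas}
The first lemma shows that the landscape is benign.

\begin{lemma}\label{l:chain}
The function \eqref{e:chain} satisfies $1-t_n\le F-F^*\le4N$ and $\|\nabla F\|\ge\frac12|\sin x_1|$. If $t_j\ge7/8$ for all $1\le j\le n$, then $F-F^*\le23\|\nabla F\|^2$. No other point is a $(\frac18,\frac18)$-SOSP.
\end{lemma}

\begin{theorem}\label{t:lower}
There are absolute constants $N_0$ and $c_G>0$ with the following property. Let $N\ge N_0$, $1\le b\le N$, $0<\eta\le1$ and $\theta_0\in[-1,1]^N$, and apply $G$ to \eqref{e:model}--\eqref{e:chain}. With probability at least $1-e^{-c_GN}$, for every $k\le1.1^N$ we have $F(Y_k)-F^*\ge3/4$, and $Y_k$ is not a $(\frac18,\frac18)$-SOSP.
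\end{theorem}

\begin{remark}
At a minimizer, $\partial^2F/\partial y_j^2=5/2$ for $j<n$. A step on coordinate $j$ with $\eta>4/5$ thus amplifies the error there, so $\eta\le1$ covers the locally stable range.
\end{remark}

\section{Global convergence for the cached surrogate gradient}\label{s:H}

We show that negative curvature forces a small gradient to grow. Since descent bounds the sum of the squared gradients, the iterates must then visit a second-order stationary point.

\subsection{Notation and standing assumptions}
Throughout this section $1\le b<N/2$, and $\theta_0$ is deterministic with $g_0\ne0$. Let $\mathcal S=\{Y:F(Y)\le F(Y_0)+1\}$, and let $D$ be a convex set containing every point within distance $1$ of $\mathcal S$. Let $Q$ be the closed ball of radius $R$ around $\theta_0$. A single number $\Lambda\ge N$ bounds all constants.

\medskip\noindent\textbf{Assumptions.}
\begin{itemize}
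\item[(A1)] $F(Y_0)-F^*\le\Lambda$. On $D$, $\|\nabla F\|\le\Lambda$, $\|\nabla^2F\|\le\Lambda$, and $\nabla^2F$ is $\Lambda$-Lipschitz.
\item[(A2)] On $Q$, $J$ is $\Lambda$-Lipschitz and $\Lambda^{-1}I\preceq K\preceq\Lambda I$.
\item[(A3)] On $Q$ the kernel is \emph{dense}: $|K_{ij}|\ge\Lambda^{-1}$ for all $i,j$.
\end{itemize}
The lower bound in (A2) is the full-row-rank assumption of \cite{liwu}. All three assumptions remain true when $\Lambda$ is increased. For a target accuracy $\epsilon\in(0,1]$ we require
\begin{equation}\label{e:par}
0<\eta\le\Lambda^{-c_0},\qquad
T=\Big\lceil\eta^{-2}\big(\epsilon^{-2}+\log_+(1/\|g_0\|)\big)+\eta^{-36}\Big\rceil,\qquad R\ge2T,
\end{equation}
where $\log_+=\max\{\log,0\}$ and $c_0$ is a sufficiently large absolute constant. The lemmas below assume (A1)--(A3) and \eqref{e:par}.

\begin{remark}\label{r:bias}
If $Y$ satisfies (A2), then the model $(\theta,c)\mapsto Y(\theta)+\sqrt{2\Lambda}\,c\one$ has kernel $K+2\Lambda\one\one^\top$. It satisfies (A2) and (A3) with $3\Lambda^2$ in place of $\Lambda$. So density costs one scalar parameter.
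\end{remark}

\noindent\textbf{Convention.} In this section and its proofs, $X=O(Z)$ means $\|X\|\le\Lambda^cZ$ for an absolute constant $c$ that does not depend on $c_0$. Since $\Lambda\ge3$, this absorbs numerical factors. Only finitely many such constants occur, and $c_0$ is chosen last. A quantity that is $O(\eta)$ may therefore be taken smaller than any fixed negative power of $\Lambda$.

Put
\[
\delta=\Lambda^{-6}/48,\qquad W=\lceil6\Lambda^2\delta^{-2}\rceil=O(1),\qquad\bar\eta=\eta pW .
\]
Call a time $k$ \emph{regular} if, in every $W$ consecutive batches among $\B_0,\dots,\B_{k-1}$, every index occurs between $(1-\delta)pW$ and $(1+\delta)pW$ times. This event belongs to $\mathcal F_k$, and it implies that all earlier times are regular. Since $p\ge1/\Lambda$, Chernoff's bound gives
\begin{equation}\label{e:reg}
\Pr(T\text{ is not regular})\le2NTe^{-2\Lambda}\le Te^{-\Lambda}.
\end{equation}

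\subsection{Main theorems and lemmas}
At regular times the method follows preconditioned gradient descent up to a small relative error.

\begin{lemma}\label{l:track}
Let $k\le T$ be regular. Then $\|\theta_k-\theta_0\|\le k$ and $Y_k\in\mathcal S$. For every choice of $\B_k$,
\begin{equation}\label{e:slow}
e_k,\quad h_k-g_k,\quad\theta_{k+1}-\theta_k,\quad Y_{k+1}-Y_k,\quad g_{k+1}-g_k\quad\text{are all }O(\eta)\|g_k\| .
\end{equation}
If $j=k-W\ge0$, then
\begin{equation}\label{e:block}
\|Y_k-Y_j+\bar\eta K(\theta_j)g_j\|\le2\Lambda\delta\bar\eta\|g_j\|,\qquad
F(Y_k)\le F(Y_j)-\frac{\bar\eta}{2\Lambda}\|g_j\|^2 .
\end{equation}
If $T$ is regular, then $\sum_{k\le T}\|g_k\|^2=O(\eta^{-1})$, and $F(Y_T)\le F(Y_k)+\|g_k\|^2$ for all $k\le T$.
\end{lemma}

Next we freeze the Hessian and the kernel. In the following two lemmas, $A$ is a symmetric matrix with $\|A\|\le\Lambda$ and $\lambda_{\min}(A)\le-1/\Lambda$, and $K$ is a fixed symmetric matrix obeying the bounds in (A2) and (A3). With these coefficients, a batch $\B$ acts on the state $z=(h,e)$ by the linear map
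\begin{equation}\label{e:T}
\TT_\B(h,e)=\big(h-AP_\B w,\ (I-P_\B)w\big),\qquad w=e+\eta KP_\B h .
\end{equation}
This random linear system has an unstable coordinate.

\begin{lemma}\label{l:eig}
There are $\omega\in[\Lambda^{-2},\Lambda^2]$, a unit vector $\ell$, and a vector $\alpha_0=\omega^{-1}K\ell+O(\eta)$ with $A\alpha_0+\ell=-\eta\omega\ell$, such that $\phi(h,e)=\alpha_0^\top h+\ell^\top e$ satisfies
\[
\E_\B\,\phi(\TT_\B z)=(1+\eta p\omega)\,\phi(z)\qquad\text{for all }z .
\]
\end{lemma}

The central estimate says that sampling excites this coordinate. It needs no relation between $A$, $K$ and the direction of $h$.

\begin{lemma}\label{l:excite}
If $z=(h,e)$ satisfies $e=O(\eta)\|h\|$, then for independent uniform batches
\[
\E\,\big|\phi(\TT_{\B_8}\cdots\TT_{\B_1}z)\big|\ge N^{-16}\eta^4\|h\| .
\]
\end{lemma}

We transfer this to the nonlinear iteration by a martingale argument in the spirit of Pemantle \cite{pemantle}, combined with an invariant cone.

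\begin{lemma}\label{l:escape}
Let $n_*=\lceil\eta^{-8}\rceil$ and fix $0\le a\le T-n_*$. The following implication holds outside an event of probability at most $e^{-\Lambda}$. If $a+n_*$ is regular, $\lambda_{\min}(\nabla^2F(Y_a))\le-1/\Lambda$, and $\|g_k\|\le\eta^{13}$ for $a\le k\le a+n_*$, then
\[
\|g_{a+n_*}\|\ge\exp\big(\eta n_*\Lambda^{-3}/10\big)\,\|g_a\| .
\]
\end{lemma}

\begin{theorem}\label{t:main}
Assume $1\le b<N/2$, $g_0\ne0$, (A1)--(A3) and \eqref{e:par}, and let $\gamma\ge1/\Lambda$. With probability at least $1-2Te^{-\Lambda}$, the cached method $H$ produces an $(\epsilon,\gamma)$-SOSP $Y_k$ with $k\le T$, and $F(Y_T)\le F(Y_k)+\epsilon^2$.
\end{theorem}

\begin{remark}
Given $\gamma>0$ and $\zeta\in(0,1)$, put $L=\epsilon^{-2}+\log_+(1/\|g_0\|)$. Increase $\Lambda$ until it exceeds $1/\gamma$, $2\log(L/\zeta)$ and a large absolute constant, and take $\eta=\Lambda^{-c_0}$. Then $T\le3\Lambda^{36c_0}L$, and the failure probability is at most $\zeta$. The stationary points of $F$ may be degenerate and non-isolated, and their number does not enter the bound.
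\end{remark}

For convergence to a global minimizer we add a strict-saddle condition.
\begin{itemize}
\item[(A4)] At each $Y\in D$, either $\|\nabla F(Y)\|^2\ge(F(Y)-F^*)/\Lambda$ or $\lambda_{\min}(\nabla^2F(Y))<-1/\Lambda$.
\end{itemize}

\begin{theorem}\label{t:linear}
Assume the hypotheses of Theorem~\ref{t:main} with $\epsilon=\eta$, and assume (A4). With probability at least $1-2Te^{-\Lambda}-\eta$, the iterates of $H$ stay in $Q$, converge with finite length to a global minimizer of $\mathcal L$, and satisfy
\[
F(Y_k)-F^*+\|e_k\|^2\le\big(1-\tfrac12\eta\Lambda^{-3}\big)^{k-T}\qquad\text{for all }k\ge T .
\]
\end{theorem}

\begin{corollary}\label{c:sep}
Consider the instance of Theorem~\ref{t:lower} with $N$ large, $b<N/2$, and a start in $[-1,1]^N$ with $|x_1|\ge1/N$. There are an absolute constant $C$ and a step size $\eta\ge N^{-C}$ such that, with probability at least $1-1/N$, the method $H$ satisfies $F(Y_k)-F^*\le\varepsilon$ for all $\varepsilon\in(0,1)$ and all $k\ge N^C\log(2/\varepsilon)$.
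\end{corollary}

Theorem~\ref{t:main} needs the cache, the dense kernel and the separate sampling of outputs.

\begin{proposition}\label{p:sharp}
Let $Y(\theta)=J\theta$ with $K\succ0$, let $i\ne j$, and put $c=K_{ij}/K_{ii}$. Let
\[
F(Y)=\cos(y_j-cy_i)-\cos y_i,
\]
and start from any point with $y_i=1$ and $y_j=c$, so that $\|g_0\|=\sin1$. In each of the following cases, $\lambda_{\min}(\nabla^2F(Y_k))\le-1$ for all $k$, all step sizes and all batch sequences:
\begin{itemize}
\item[(i)] the method is $G$;
\item[(ii)] the method is $H$ and $K_{ij}=0$;
\item[(iii)] the method is $H$ and every batch contains both or neither of $i$ and $j$.
\end{itemize}
\end{proposition}

Thus, for a linear model with $K\succ0$ and $b<N/2$, the guarantee for all smooth objectives and all non-stationary starts holds \emph{if and only if} $K$ has no zero entry.

\section{Application to Gram approximation by a neural network}\label{s:net}

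Let $S\in\R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $1\le d<n$, and consider
\[
F(Y)=\tfrac14\|YY^\top-S\|_{\mathrm F}^2,\qquad Y\in\R^{n\times d},\qquad N=nd .
\]
Up to scaling, this is the Gram objective of \cite{liwu}. Put $\Gamma=\lambda_d-\max\{\lambda_{d+1},0\}$. For inputs $\xi_1,\dots,\xi_n$ of norm at most one, let row $i$ of $Y(\theta)$ be
\[
\frac1{\sqrt m}\sum_{r=1}^ma_r\,\sigma(w_r^\top\xi_i)+3c\one\in\R^d .
\]
All entries of $\theta=((a_r,w_r)_{r\le m},c)$ are trained and start as independent standard Gaussians. We assume $\sigma\in C^2$ with $|\sigma(0)|\le1$, $|\sigma'|\le1$ and $|\sigma''|\le L_\sigma$. This includes the activation used in \cite{liwu}. We also assume that the limiting kernel \cite{jacot}
\[
\Theta_{ij}=\E_w\big[\sigma(w^\top\xi_i)\sigma(w^\top\xi_j)+\sigma'(w^\top\xi_i)\sigma'(w^\top\xi_j)\,\xi_i^\top\xi_j\big]
\]
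has smallest eigenvalue $\lambda_\Theta>0$.

It is well known that low-rank factorization has no spurious local minima \cite{baldi,gjz}. We use the following quantitative form.

\begin{lemma}\label{l:gram}
Let $U$ be a global minimizer of $F$.
\begin{itemize}
\item[(i)] Every $(\epsilon,\gamma)$-SOSP satisfies $F(Y)-F^*\le\frac12(\gamma+3\epsilon^{2/3})\|U\|_{\mathrm F}^2+\frac12\epsilon\|Y\|_{\mathrm F}$.
\item[(ii)] If $\Gamma>0$ and $F(Y)-F^*\le(\Gamma/5)^3/\|U\|_{\mathrm F}^2$, then $\|\nabla F(Y)\|_{\mathrm F}^2\ge(\Gamma/5)(F(Y)-F^*)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:net}
Train this network by $H$ with uniform batches of $b<nd/2$ output entries. Let $\zeta\in(0,1)$ and, for a sufficiently large absolute constant $C$, put
\[
\Xi(t)=\big(n+\|S\|_{\mathrm F}+L_\sigma+\lambda_\Theta^{-1}+\zeta^{-1}+t^{-1}\big)^C .
\]
\begin{itemize}
\item[(i)] Let $\varepsilon>0$ and $\Xi=\Xi(\varepsilon)$. There are $\eta\ge1/\Xi$ and $T\le\Xi$ such that, for every width $m\ge\Xi$, we have $F(Y_T)-F^*\le\varepsilon$ with probability at least $1-\zeta$.
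\item[(ii)] Let $\Gamma>0$ and $\Xi=\Xi(\Gamma)$. There is $\eta\ge1/\Xi$ such that, for every $m\ge\Xi$, with probability at least $1-\zeta$ the parameters converge to a global minimizer and $F(Y_k)-F^*\le(1-1/\Xi)^{k-\Xi}$ for all $k\ge\Xi$.
\end{itemize}
\end{theorem}

In (ii), neither the width nor the step size depends on the final accuracy.

\section{Conclusion}\label{s:end}

With a dense positive definite kernel and entrywise sampling, a stale output cache does the work of an injected perturbation. The cached method then reaches second-order stationary points in polynomial time, whereas recomputing the outputs exactly can cost exponential time. The perturbation scales with the gradient, so under a strict-saddle condition the same constant step size gives linear convergence afterwards. The sharp escape time remains open, as do the cases of random reshuffling and of singular kernels.

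\appendix
\section{Proofs and Detailed Derivations}\label{app}

\subsection{Proof of Lemma~\ref{l:chain}}
We have $F+n=\sum_j(1-t_j)+4\sum_j(1-t_{j-1})t_j$. Hence $F^*=-n$ and
\[
1-t_n\le F-F^*\le\min\Big\{4n,\ 5\sum_{j=1}^n(1-t_j)\Big\}.
\]
Put $r_j=4t_{j-1}+4t_{j+1}-3$. For $j\le n$,
\begin{equation}\label{e:der}
\frac{\partial F}{\partial y_j}=-\frac{r_j}2\sin x_j,\qquad
\frac{\partial^2F}{\partial y_j^2}=-\frac{r_j}2\cos x_j .
\end{equation}
The gradient lower bound follows from $r_1\ge1$.

If all $t_j\ge7/8$, then $r_j\ge1/2$ and $(\partial F/\partial y_j)^2=r_j^2t_j(1-t_j)\ge\frac7{32}(1-t_j)$. So $F-F^*\le\frac{160}7\|\nabla F\|^2$.

Otherwise let $j$ be the first index with $t_j<7/8$. Then $r_j\ge1/2$ and $\cos x_j>-3/4$. If $\cos x_j\le3/4$, then $|\partial F/\partial y_j|\ge\sqrt7/16>1/8$. If $\cos x_j>3/4$, then $\partial^2F/\partial y_j^2<-3/16$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}
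By \eqref{e:model} and \eqref{e:der}, a step of $G$ leaves $x_l$ unchanged unless $l$ is sampled. In that case it multiplies $x_l$ by
\[
1+\frac{\eta r_l}2\,\frac{\sin x_l}{x_l}.
\]
Let $N_l(k)$ count the occurrences of $l$ in the first $k$ batches. Let $\tau_j$ be the first time at which $\max_{l\ge j}|x_l|>1$. Note that $|x_l|\le1$ implies $t_l<1/4$ and $\sin x_l/x_l\in[0.84,1]$. By Lemma~\ref{l:chain} it suffices to show $\tau_n>1.1^N$, so we only consider paths on which $\tau_n$ is finite.

Before time $\tau_j$, every $l>j$ has $r_l\in[-3,-1]$. Its multiplier lies in $[1-1.5\eta,\,1-0.42\eta]$ and so has modulus at most $e^{-2\eta/5}$. Therefore, at time $\tau_j$,
\[
|x_l|\le\exp\big(-\tfrac25\eta N_l(\tau_j)\big)\qquad(l>j).
\]
In particular $\tau_j<\tau_{j+1}$, and $\tau_j$ is the first time at which $|x_j|>1$. Before time $\tau_{j+1}$ we have $r_{j+1}\in[-3,2]$, so the multiplier of $x_{j+1}$ has modulus at most $e^\eta$. It follows that
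\begin{equation}\label{e:count}
N_{j+1}(\tau_{j+1})\ge\tfrac75N_{j+1}(\tau_j).
\end{equation}

Let $k_0=\lfloor n/(8p)\rfloor$. The count $\#\{j:\tau_j\le k\}$ grows by at most one per step, and only when a specified $\mathcal F_k$-measurable index is sampled. At time $k_0$ it is therefore dominated by a binomial variable with mean at most $n/8$. By Chernoff's bound, $\tau_{\lceil n/2\rceil}>k_0$ except with probability exponentially small in $N$.

Chernoff's bound also gives $|N_l(k)-pk|\le pk/20$ for all $l$ and all $k>k_0$, except with probability at most $2N\sum_{k>k_0}e^{-pk/1200}$. This is exponentially small in $N$ because $p\ge1/N$. On both events, \eqref{e:count} gives $\tau_{j+1}\ge\frac75\cdot\frac{19}{21}\tau_j\ge\frac54\tau_j$ for $\lceil n/2\rceil\le j<n$. Hence $\tau_n\ge(5/4)^{\lfloor n/2\rfloor}>1.1^N$ for large $N$. \qed

\subsection{Proof of Lemma~\ref{l:track}}
We prove by induction over regular times that
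\begin{equation}\label{e:ind}
\|\theta_t-\theta_0\|\le t,\qquad Y_t\in\mathcal S,\qquad\|e_t\|\le\|g_t\|/\Lambda .
\end{equation}
This holds for $t=0$. It implies $\tilde Y_t\in D$ and $\|h_t\|\le2\|g_t\|$. For every next batch it then gives
\begin{equation}\label{e:one}
\|\theta_{t+1}-\theta_t\|,\ \|Y_{t+1}-Y_t\|\le2\eta\Lambda\|g_t\|\le1,\qquad
\|g_{t+1}-g_t\|\le2\eta\Lambda^2\|g_t\| .
\end{equation}

Let $k$ be regular, assume \eqref{e:ind} for $t<k$, and put $j=\max\{k-W,0\}$. By \eqref{e:one}, $g_t=g_j+O(\eta)\|g_j\|$ for $j\le t\le k$. By regularity, each entry of $\tilde Y_k$ was copied from some $Y_t$ with $j\le t\le k$. Thus
\[
\|e_k\|\le\sum_{t=j}^{k-1}\|Y_{t+1}-Y_t\|=O(\eta)\|g_k\| .
\]
This bound uses only the explicit constants in \eqref{e:one}, so constants do not accumulate along the induction. It gives the third part of \eqref{e:ind}. The first part follows from \eqref{e:one}.

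If $k<W$, then $F(Y_k)\le F(Y_0)+O(\eta)$, so $Y_k\in\mathcal S$. If $k\ge W$, then for $j\le t<k$ we have $h_t=g_j+O(\eta)\|g_j\|$ and $Y_{t+1}-Y_t=-\eta(K(\theta_j)+O(\eta))P_th_t$. Summing gives
\[
Y_k-Y_j=-\eta K(\theta_j)\sum_{t=j}^{k-1}P_tg_j+O(\eta^2)\|g_j\| .
\]
Regularity says $\|\eta\sum_tP_t-\bar\eta I\|\le\delta\bar\eta$, which yields the first inequality in \eqref{e:block}. By smoothness on $D$,
\[
F(Y_k)\le F(Y_j)-\bar\eta\big(\Lambda^{-1}-2\Lambda\delta-O(\eta)\big)\|g_j\|^2 .
\]
This gives the second inequality and $Y_k\in\mathcal S$. The induction is complete, and \eqref{e:slow} follows.

Now let $T$ be regular. Summing the descent inequality over $0\le j\le T-W$ gives
\[
\frac{\bar\eta}{2\Lambda}\sum_{j\le T-W}\|g_j\|^2\le W(\Lambda+1).
\]
The remaining $W$ squared gradients are $O(1)$. Finally, given $k\le T$, choose $j\in[k,k+W)$ with $j\equiv T\pmod W$. Then $F(Y_T)\le F(Y_j)\le F(Y_k)+O(\eta)\|g_k\|^2$. \qed

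\subsection{Proof of Lemma~\ref{l:eig}}
Write $[\alpha,\beta]$ for the functional $\psi(h,e)=\alpha^\top h+\beta^\top e$, and associate with it the vector $\chi=A\alpha+\beta$. Let $\Delta_\B\psi=\psi\circ\TT_\B-\psi$. From \eqref{e:T}, $\Delta_\B\psi(h,e)=\eta\beta^\top KP_\B h-\chi^\top P_\B w$. That is,
\begin{equation}\label{e:D}
\Delta_\B[\alpha,\beta]=\big[\eta P_\B K(\beta-P_\B\chi),\ -P_\B\chi\big].
\end{equation}

Let $\hat K=p^{-1}\E[P_\B KP_\B]$. Since $\E P_\B=pI$, we have $\Lambda^{-1}I\preceq\hat K\preceq\Lambda I$. The same bounds hold for $K_\omega=(K+\eta\omega\hat K)/(1+\eta\omega)$ when $\omega\ge0$. So the continuous map $\omega\mapsto\lambda_{\max}(-K_\omega^{1/2}AK_\omega^{1/2})$ sends $[\Lambda^{-2},\Lambda^2]$ into itself. Let $\omega$ be a fixed point, and choose a unit vector $\ell$ with $-AK_\omega\ell=\omega\ell$.

Put $\alpha_0=\omega^{-1}(K+\eta\omega\hat K)\ell$ and $\phi=[\alpha_0,\ell]$. Then $A\alpha_0+\ell=-\eta\omega\ell$, and \eqref{e:D} gives
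\begin{equation}\label{e:Dphi}
\Delta_\B\phi=\eta\big[P_\B K\ell+\eta\omega P_\B KP_\B\ell,\ \omega P_\B\ell\big].
\end{equation}
Taking expectations yields $\E\Delta_\B\phi=\eta p\omega\,\phi$. \qed

\subsection{Proof of Lemma~\ref{l:excite}}
In this proof the subscripts $i,j,l$ denote coordinates. Normalize $\|h\|=1$ and fix $i$ with $|h_i|\ge N^{-1/2}$. After any sequence of at most eight batches, the state has the form $(h+O(\eta),O(\eta))$.

We repeatedly isolate one coordinate as follows. If $\mathcal I$ is a set of $b+1$ indices and $l\in\mathcal I$, then
\begin{equation}\label{e:single}
P_{\{l\}}=\frac1b\sum_{l'\in\mathcal I}P_{\mathcal I\setminus\{l'\}}-P_{\mathcal I\setminus\{l\}} .
\end{equation}
The right side combines projections of batches inside $\mathcal I$ with total weight at most $3$.

Call a functional \emph{$(q,L)$-small} if its coefficients are $O(1)$ and its value is $O(\eta^q)$ at every state reached from $z$ by at most $L$ batches. If $\psi$ is $(q,L)$-small, then $\Delta_\B\psi$ is $(q,L-1)$-small. Steps 1--4 show that $|\phi|>\eta^4$ at some state reached by at most eight batches. Suppose the contrary. Then $\phi$ is $(4,8)$-small.

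\medskip\noindent\emph{Step 1: separating the cache from the gradient.}
Let $\psi=[\alpha,\beta]$ be $(q,L)$-small with $q\in\{2,3\}$ and $L\ge q+1$. By \eqref{e:D}, $\Delta_\B\psi=[O(\eta),-P_\B\chi]$. If $\beta'$ is supported on $\B$, then \eqref{e:D} reads
\[
\Delta_\B[\alpha',\beta']=\big[-\eta P_\B KP_\B A\alpha',\ -\beta'-P_\B A\alpha'\big].
\]
So each repetition of the batch gains a factor $O(\eta)$ in the first component:
\[
\Delta_\B^q\psi=[O(\eta^q),\beta_\B],\qquad\beta_\B=(-1)^qP_\B\chi+O(\eta),
\]
with $\beta_\B$ supported on $\B$. Hence $[0,\beta_\B]$ is $(q,L-q)$-small. For a batch $\C$ disjoint from $\B$, we have $\Delta_\C[0,\beta_\B]=[\eta P_\C K\beta_\B,0]$. Since $N-b\ge b+1$, we may apply \eqref{e:single} in the complement of $\B$. It shows that
\begin{equation}\label{e:star}
(K\beta_\B)_l\,[u_l,0]\ \text{ is }(q-1,L-q-1)\text{-small for every }l\notin\B .
\end{equation}

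\medskip\noindent\emph{Step 2: constraints on small functionals.}
Let $\psi=[\alpha,\beta]$ be any $(2,3)$-small functional. Take $l=i$ in \eqref{e:star} and evaluate at $z$. This gives $(KP_\B\chi)_i=O(\eta)$ for all $\B\not\ni i$. By \eqref{e:single}, $K_{il}\chi_l=O(\eta)$ for all $l\ne i$. Density of $K$ then gives
\begin{equation}\label{e:a}
\chi=\chi_iu_i+O(\eta).
\end{equation}
Next evaluate $\Delta_\B\psi$ at $\TT_\B z$, whose cache error vanishes on $\B$. By \eqref{e:D},
\begin{equation}\label{e:b}
(\beta-P_\B\chi)^\top KP_\B h=O(\eta)\qquad\text{for every batch }\B .
\end{equation}

\medskip\noindent\emph{Step 3: the gradient is concentrated on one coordinate.}
Choose $j$ with $|\ell_j|\ge N^{-1/2}$. By \eqref{e:Dphi} and \eqref{e:single}, a combination of the functionals $\Delta_\B\phi/(\eta\omega\ell_j)$ has the form $\psi^*=[O(1),u_j]$ and is $(3,7)$-small. Apply \eqref{e:a} and \eqref{e:b} to $\psi^*$ with $\B\not\ni i$. They give $(KP_\B h)_j=O(\eta)$. By \eqref{e:single} and density, $h_l=O(\eta)$ for all $l\ne i$. So $h=\pm u_i+O(\eta)$.

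Insert this into \eqref{e:b} with $\B\ni i$, and use \eqref{e:a}. We conclude that every $(2,3)$-small functional $[\alpha,\beta]$ satisfies
\begin{equation}\label{e:c}
A\alpha+\beta=\frac{(K\beta)_i}{K_{ii}}\,u_i+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 4: the Hessian is concentrated on the same coordinate.}
Fix $l\ne i$ and a batch $\B$ that contains $i$ but not $l$. Apply Step 1 to $\psi^*$ with $q=3$ and $L=7$. By \eqref{e:c},
\[
(K\beta_\B)_l=-K_{li}K_{ij}/K_{ii}+O(\eta),
\]
which has modulus at least $\Lambda^{-3}/2$. By \eqref{e:star}, the functional $[u_l,0]$ is $(2,3)$-small. Applying \eqref{e:c} to it gives $Au_l=O(\eta)$.

Since $A$ is symmetric and $\ell=-A\alpha_0+O(\eta)$, we get $\ell_l=O(\eta)$ for all $l\ne i$. Thus $\ell=\pm u_i+O(\eta)$, and
\[
|\phi(z)|=\omega^{-1}|\ell^\top Kh|+O(\eta)=\omega^{-1}K_{ii}+O(\eta)\ge\Lambda^{-3}/2 .
\]
This contradicts $|\phi(z)|\le\eta^4$.

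\medskip\noindent\emph{Step 5: from one sequence to the expectation.}
Let $f(\B_1,\dots,\B_8)=\phi(\TT_{\B_8}\cdots\TT_{\B_1}z)$. By Lemma~\ref{l:eig}, every batch sequence has a one-step extension that does not decrease $|\phi|$. Steps 1--4 therefore give $\|f\|_\infty>\eta^4$.

The entries of $\TT_\B$ are polynomials of degree at most two in the inclusion indicators of $\B$, and these indicators sum to $b$. So $f$ lies in the space $\mathcal V$ spanned by the functions $\prod_{t=1}^8\one\{i_t,j_t\in\B_t\}$, and $\dim\mathcal V\le N^{16}$. This space is invariant under relabeling the indices separately in each batch, an action that is transitive on batch sequences. For an $L^2$-orthonormal basis $(f_r)$ of $\mathcal V$, the function $\sum_rf_r^2$ does not depend on the basis. It is therefore invariant, and so it equals its mean $\dim\mathcal V$ everywhere. By Cauchy--Schwarz,
\[
\|f\|_\infty^2\le N^{16}\,\E f^2\le N^{16}\|f\|_\infty\,\E|f| .
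\]
Hence $\E|f|\ge N^{-16}\eta^4$. \qed

\subsection{Proof of Lemma~\ref{l:escape}}
Condition on $\mathcal F_a$. We may assume that $a$ is regular and that $A=\nabla^2F(Y_a)$ has $\lambda_{\min}(A)\le-1/\Lambda$. Put $K=K(\theta_a)$, take $\phi$ and $\omega$ from Lemma~\ref{l:eig}, and let $\nu=\eta p\omega$.

Call $k\in[a,a+n_*]$ \emph{quiet} if $k$ is regular and $\|g_t\|\le\eta^{13}$ for $a\le t\le k$. If $k$ is quiet, \eqref{e:slow} shows that $\theta_k$ and $\theta_{k+1}$ are within $O(\eta^{14}n_*)=O(\eta^6)$ of $\theta_a$. Likewise $Y_k,Y_{k+1},\tilde Y_k,\tilde Y_{k+1}$ are within $O(\eta^6)$ of $Y_a\in\mathcal S$, and so lie in $D$. With $w_k=e_k-(Y_{k+1}-Y_k)$, the algorithm gives exactly $e_{k+1}=(I-P_k)w_k$ and $\tilde Y_{k+1}-\tilde Y_k=-P_kw_k$. Since $J$ and $\nabla^2F$ are Lipschitz, the state $z_k=(h_k,e_k)$ satisfies
\begin{equation}\label{e:lin}
z_{k+1}=\TT_{\B_k}z_k+O(\eta^7)\|g_k\|\qquad\text{for quiet $k$ and every }\B_k .
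\end{equation}

\medskip\noindent\emph{Step 1: an invariant cone.}
The matrix $M=-K^{1/2}AK^{1/2}$ has an eigenvalue of at least $\Lambda^{-2}$. So at most $N-1$ of its eigenvalues lie in $[\Lambda^{-2}/4,\Lambda^{-2}/2]$. This interval thus contains a point $\rho$ at distance at least $\kappa=\Lambda^{-3}/8$ from the spectrum. Split $v_k=K^{1/2}g_k$ as $v_k^++v_k^-$, according to the eigenvalues of $M$ above and below $\rho$. If $k\ge a$ and $k+W$ is quiet, \eqref{e:block} gives
\[
\|v_{k+W}-(I+\bar\eta M)v_k\|\le\big(2\Lambda^3\delta+O(\eta^6)\big)\bar\eta\|v_k\|\le\kappa\bar\eta\,m_k,
\]
where $m_k=\max\{\|v_k^+\|,\|v_k^-\|\}$. Since $I+\bar\eta M\succeq0$,
\begin{align*}
\|v_{k+W}^+\|&\ge(1+\bar\eta\rho+\bar\eta\kappa)\|v_k^+\|-\bar\eta\kappa m_k,\\
\|v_{k+W}^-\|&\le(1+\bar\eta\rho-\bar\eta\kappa)\|v_k^-\|+\bar\eta\kappa m_k .
\end{align*}
Say that $v_k$ is \emph{in the cone} if $\|v_k^+\|\ge\|v_k^-\|$. If it is, then $v_{k+W}$ is in the cone and $\|v_{k+W}^+\|\ge(1+\bar\eta\rho)\|v_k^+\|$. If it is not, then $\|v_{k+W}^-\|\le(1+\bar\eta\rho)\|v_k^-\|$.

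\medskip\noindent\emph{Step 2: entering the cone.}
Let $\tau$ be the first $k\ge a$ that is not quiet or has $v_k$ in the cone. This is a stopping time. Put $n_1=\lceil\eta^{-2}\rceil$. Fix $j\ge a$ with $j+n_1\le a+n_*$, and condition on $\mathcal F_j$ with $\tau>j$. Then $v_j\ne0$, and so $h_j\ne0$. Let $\pi$ be the conditional probability that $\tau\le j+n_1$. We claim that $\pi\ge\Lambda\eta^5$.

By Step 1 and \eqref{e:slow}, $\|z_k\|=O(e^{\eta p\rho(k-j)})\|h_j\|$ for $j\le k<\tau$. By \eqref{e:lin} this also holds for $k=\tau$. We have $\eta p\rho\le\nu/2$ and $1+\nu\ge e^{3\nu/4}$. Hence
\begin{equation}\label{e:disc}
(1+\nu)^{j-k}\|z_k\|=O\big(e^{-\nu(k-j)/4}\big)\|h_j\|\qquad(j\le k\le\tau).
\end{equation}
Let $X_k=(1+\nu)^{j-k}\phi(z_k)/\|h_j\|$. For $j\le k<\tau$, Lemma~\ref{l:eig} with \eqref{e:lin} and \eqref{e:disc} gives $\E[X_{k+1}\mid\mathcal F_k]=X_k+O(\eta^7)$. Apply Jensen's inequality at each of at most $n_1$ steps, and then use \eqref{e:disc}:
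\[
\E|X_{\tau\wedge(j+8)}|\le\E|X_{\tau\wedge(j+n_1)}|+O(\eta^5)
=O\big(\pi+e^{-\nu n_1/4}+\eta^5\big)=O(\pi+\eta^5).
\]
The last step uses $\nu n_1\ge\eta^{-1}\Lambda^{-3}$.

On the event $\tau>j+8$, whose complement has probability at most $\pi$, \eqref{e:lin} gives $z_{j+8}=\TT_{\B_{j+7}}\cdots\TT_{\B_j}z_j+O(\eta^7)\|h_j\|$. The product on the right is $O(\|h_j\|)$ for all batches. Lemma~\ref{l:excite} applies to $z_j$ by \eqref{e:slow}, so
\[
\E|X_{\tau\wedge(j+8)}|\ge\tfrac12N^{-16}\eta^4-O(\pi+\eta^7).
\]
The two bounds give $\eta^4=O(\pi+\eta^5)$. For large $c_0$ this implies $\pi\ge\Lambda\eta^5$.

Apply the claim on $\lceil\eta^{-5}\rceil$ consecutive intervals of length $n_1$, starting at $a$. It gives $\Pr(\tau>a+4\eta^{-7})\le e^{-\Lambda}$.

\medskip\noindent\emph{Step 3: growth.}
Suppose that $\tau\le a+4\eta^{-7}$ and that $a+n_*$ is quiet. Then $v_\tau$ is in the cone. In each complete block of $W$ steps after $\tau$, $\log\|v^+\|$ increases by at least $\bar\eta\rho/2\ge\eta W\Lambda^{-3}/8$. There are $O(\eta^{-7})$ other steps in $[a,a+n_*]$, and by \eqref{e:slow} each decreases $\log\|g\|$ by at most $O(\eta)$. In the cone, $\|v^+\|$ and $\|g\|$ agree up to a factor $O(1)$. Therefore
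\[
\log\frac{\|g_{a+n_*}\|}{\|g_a\|}\ge\frac{\eta n_*}{8\Lambda^3}-O(\eta^{-6})\ge\frac{\eta n_*}{10\Lambda^3},
\]
because $\eta n_*\ge\eta^{-7}$. \qed

\subsection{Proof of Theorem~\ref{t:main}}
By \eqref{e:reg} and a union bound, with probability at least $1-2Te^{-\Lambda}$ the time $T$ is regular and the implication in Lemma~\ref{l:escape} holds for every $a\le T-n_*$. Work on this event, and suppose that no $Y_k$ with $k\le T$ is an $(\epsilon,\gamma)$-SOSP.

Partition the steps as follows, starting from $a=0$ and stopping once $a>T-n_*$. If $\|g_a\|>\epsilon$, advance by a single step. Otherwise $\lambda_{\min}(\nabla^2F(Y_a))<-1/\Lambda$, and we advance by the window $[a,a+n_*]$. Call a window \emph{good} if $\|g_k\|\le\eta^{13}$ throughout it.

Since $\sum_k\|g_k\|^2=O(\eta^{-1})$, there are $O(\eta^{-1}\epsilon^{-2})$ single steps and $O(\eta^{-27})$ windows that are not good. The number of steps outside good windows is therefore
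\[
T'=O(\eta^{-1}\epsilon^{-2}+\eta^{-35}).
\]
Use Lemma~\ref{l:escape} on the good windows and \eqref{e:slow} on all other steps:
\[
\log\Lambda\ge\log\|g_T\|\ge\log\|g_0\|-O(\eta)T'+\frac{\eta(T-T')}{10\Lambda^3}.
\]
Thus $T=O\big(\eta^{-1}(\epsilon^{-2}+\log_+(1/\|g_0\|))+\eta^{-35}\big)=O(\eta)T$ by \eqref{e:par}. This is impossible for large $c_0$. The bound on $F(Y_T)$ follows from Lemma~\ref{l:track}. \qed

\subsection{Proof of Theorem~\ref{t:linear}}
After time $T$ we use a Lyapunov function of the kind introduced for this method in \cite{liwu}. Put $f_k=F(Y_k)-F^*$ and $V_k=f_k+\|e_k\|^2$. Apply Theorem~\ref{t:main} with $\epsilon=\eta$ and $\gamma=1/\Lambda$. Its proof and (A4) give an event in $\mathcal F_T$, of probability at least $1-2Te^{-\Lambda}$, on which $T$ is regular and $f_T\le(\Lambda+1)\eta^2$. On it, $V_T=O(\eta^2)$ and $\|\theta_T-\theta_0\|\le T$.

Let $\bar v=\Lambda^{-5}/4$ and $\varrho=1-\frac12\eta\Lambda^{-3}$. Suppose that $V_k\le\bar v$. Then $Y_k\in\mathcal S$ and $\tilde Y_k\in D$. If $\nabla^2F(Y_k)$ had an eigenvalue below $-1/\Lambda$, a move of length $\Lambda^{-2}$ along a suitably signed eigenvector would lower $F$ by at least $\Lambda^{-5}/3>f_k$. So the first alternative in (A4) holds. Together with smoothness it gives
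\[
f_k/\Lambda\le\|g_k\|^2\le2\Lambda f_k,\qquad\|h_k-g_k\|\le\Lambda\|e_k\| .
\]
Let $\tau$ be the first $k\ge T$ with $V_k>\bar v\varrho^{k-T}$. For $T\le k<\tau$, step $k$ has length $O(\eta)\varrho^{(k-T)/2}$. These lengths sum to $O(1)\le T$. By induction, the iterates up to and including time $\tau$ stay in $Q$.

For $T\le k<\tau$, Taylor expansion and $\E P_k=pI$ give
\begin{align*}
\E[f_{k+1}\mid\mathcal F_k]&\le f_k-\eta p\,g_k^\top K(\theta_k)h_k+O(\eta^2)\|h_k\|^2,\\
\E[\|e_{k+1}\|^2\mid\mathcal F_k]&\le(1-p)\|e_k\|^2+O(\eta)\|e_k\|\|h_k\|+O(\eta^2)\|h_k\|^2 .
\end{align*}
Add these inequalities, and bound $O(\eta)\|g_k\|\|e_k\|$ by $\frac p4\|e_k\|^2+O(\eta^2)\|g_k\|^2$. The result is
\[
\E[V_{k+1}\mid\mathcal F_k]\le V_k-\tfrac12\eta\Lambda^{-2}\|g_k\|^2-\tfrac p2\|e_k\|^2\le\varrho V_k .
\]
So $\varrho^{T-k}V_k$, stopped at $\tau$, is a nonnegative supermartingale. The maximal inequality gives $\Pr(\tau<\infty\mid\mathcal F_T)\le V_T/\bar v=O(\eta^2)\le\eta$. When $\tau=\infty$, the stated rate holds, the path has finite length, and its limit satisfies $\mathcal L=F^*$. \qed

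\subsection{Proof of Corollary~\ref{c:sep}}
As a function of $x$, the sum \eqref{e:chain} involves only neighboring coordinates. Its gradient has norm at most $\frac52\sqrt N$, and its second and third derivatives have bounded operator norms. The map $Y\mapsto x$ has norm $\sqrt N$. Together with Lemma~\ref{l:chain}, this gives (A1)--(A4) with $D=\R^N$, any $R$, and $\Lambda=N^2$ for large $N$. Also $\|g_0\|\ge1/(3N)$. Apply Theorem~\ref{t:linear} with $\eta=\Lambda^{-c_0}$. Then $T$ is polynomial in $N$, and $2Te^{-\Lambda}+\eta\le1/N$ for large $N$. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}
On the hyperplane $\mathcal H=\{y_j=cy_i\}$, the gradient of $F$ is a multiple of $u_i$, and $\partial^2F/\partial y_j^2=-1$. A step that uses a gradient evaluated on $\mathcal H$ moves $Y$ by a multiple of $Ku_i$, which lies in $\mathcal H$. By induction, $Y_k\in\mathcal H$ in case (i). In cases (ii) and (iii), $\tilde Y_k\in\mathcal H$ and $Y_{k+1}\in\mathcal H$ imply $\tilde Y_{k+1}\in\mathcal H$, because either $c=0$ or the entries $i$ and $j$ are refreshed together. The same induction then applies. \qed

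\subsection{Proof of Lemma~\ref{l:gram}}
For $X,Z\in\R^{n\times d}$ put $E=S-XX^\top$. Let $\varsigma$ be the $d$-th singular value of $X$, and let $\Pi$ project onto the orthogonal complement of the range of $X$. Then
\begin{align}
4(F(Z)-F(X))&=\|ZZ^\top-XX^\top\|_{\mathrm F}^2-2\langle E,ZZ^\top\rangle+2\langle EX,X\rangle,\label{e:g1}\\
\|ZZ^\top-XX^\top\|_{\mathrm F}^2&\ge2\varsigma^2\langle\Pi,ZZ^\top\rangle .\label{e:g2}
\end{align}
The first line expands a square. The second holds because, by the Eckart--Young theorem, $XX^\top$ is a best rank-$d$ approximation of $XX^\top+\varsigma^2\Pi$.

(i) Take $X=Y$, so that $\|EY\|_{\mathrm F}\le\epsilon$. Let $\mu$ be the top eigenvalue of $E$, with unit eigenvector $v$. Let $w$ be a unit right singular vector of $Y$ for $\varsigma$. The second derivative of $F$ along $vw^\top$ is $\varsigma^2+(v^\top Yw)^2-\mu\ge-\gamma$. Since $|\mu|\|Y^\top v\|\le\epsilon$, either $\mu\le\epsilon^{2/3}$ or $(v^\top Yw)^2\le\epsilon^{2/3}$. In both cases $\mu\le\varsigma^2+\gamma+\epsilon^{2/3}$.

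If $\varsigma\le\epsilon^{1/3}$, then $E\preceq(\gamma+2\epsilon^{2/3})I$. Otherwise $\|E(I-\Pi)\|\le\epsilon/\varsigma\le\epsilon^{2/3}$, so $E\preceq\Pi E\Pi+2\epsilon^{2/3}I$. Either way,
\[
E\preceq\varsigma^2\Pi+(\gamma+3\epsilon^{2/3})I .
\]
Insert this into \eqref{e:g1} with $Z=U$ and use \eqref{e:g2}.

(ii) Let $X$ be the rotation of $U$ nearest to $Y$, and put $\Delta=Y-X$ and $f=F(Y)-F^*$. Then $EX=0$, $\varsigma^2=\lambda_d$ and $E\preceq(\lambda_d-\Gamma)\Pi$. By \eqref{e:g1} and \eqref{e:g2}, $4f\ge(\Gamma/\lambda_d)\|YY^\top-XX^\top\|_{\mathrm F}^2$. Lemma 5.4 of \cite{tu} states that, for optimally rotated $X$,
\[
\|YY^\top-XX^\top\|_{\mathrm F}^2\ge2(\sqrt2-1)\varsigma^2\|\Delta\|_{\mathrm F}^2 .
\]
So $f\ge(\Gamma/5)\|\Delta\|_{\mathrm F}^2$, and the hypothesis gives $\|U\|_{\mathrm F}\|\Delta\|_{\mathrm F}\le\Gamma/5$.

Write $F(X+t\Delta)-F^*=c_2t^2+c_3t^3+c_4t^4$. Here $c_4\ge0$ and $|c_3|\le\|U\|_{\mathrm F}\|\Delta\|_{\mathrm F}^3\le f$. Therefore $\langle\nabla F(Y),\Delta\rangle=2f+c_3+2c_4\ge f$. If $f>0$, this gives $\|\nabla F(Y)\|_{\mathrm F}^2\ge f^2/\|\Delta\|_{\mathrm F}^2\ge(\Gamma/5)f$. \qed

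\subsection{Proof of Theorem~\ref{t:net}}
Here ``polynomial'' refers to the quantities in the definition of $\Xi$, and never to $m$.

\emph{The initial point.} Since $\E\|Y_0\|_{\mathrm F}^2\le13N$, we have $\|Y_0\|_{\mathrm F}^2\le130N/\zeta$ except with probability $\zeta/10$. Given the other parameters, the derivative of $F$ at $Y_0$ along the all-ones matrix is a cubic polynomial in $3c$ with leading coefficient $N^2$. Except with probability $\zeta/10$, the Gaussian $3c$ is at distance at least $\zeta/10$ from the real parts of its three roots. In that case $\|g_0\|\ge(\zeta/10)^3$.

\emph{The objective.} We have $\|Y\|_{\mathrm F}^2\le\sqrt d\,(\|S\|_{\mathrm F}+2\sqrt{F(Y)})$. So $D$ can be taken to be a ball of polynomial radius, and (A1) holds with a polynomial $\Lambda$. For (i), Lemma~\ref{l:gram}(i) provides inverse-polynomial $\epsilon,\gamma$ such that every $(\epsilon,\gamma)$-SOSP in $D$ has $F-F^*+\epsilon^2\le\varepsilon$. For (ii), it provides inverse-polynomial $\epsilon_0,\gamma_0$ such that Lemma~\ref{l:gram}(ii) applies at every $(\epsilon_0,\gamma_0)$-SOSP in $D$. At any other point of $D$, the gradient norm exceeds $\epsilon_0$ or the Hessian has an eigenvalue below $-\gamma_0$. Since $F$ is polynomially bounded on $D$, (A4) holds with a polynomial $\Lambda$.

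Fix a polynomial $\Lambda\ge\max\{15N,2/\lambda_\Theta\}$ that meets these requirements, with $\Lambda\ge1/\gamma$ in case (i). Let $\eta=\Lambda^{-c_0}$ and $R=2T$. We define $T$ using $(\zeta/10)^3$ in place of $\|g_0\|$; the proof of Theorem~\ref{t:main} uses only a lower bound on $\|g_0\|$. Enlarge $\Lambda$ so that $2Te^{-\Lambda}+\eta\le\zeta/2$. None of these numbers depends on $m$.

\emph{The kernel.} This is the standard argument for wide networks \cite{jacot,dzps}. We have $\E K(\theta_0)=K_\infty:=\Theta\otimes I_d+9\one\one^\top$. Since $|\Theta_{ij}|\le5$, the entries of $K_\infty$ lie in $[4,14]$, and $\lambda_\Theta I\preceq K_\infty\preceq14NI$. Each entry of $K(\theta_0)$ has variance at most a constant times $1/m$. For polynomially large $m$, Chebyshev's inequality and a Gaussian tail bound give, except with probability $\zeta/5$,
\[
\|K(\theta_0)-K_\infty\|\le\tfrac14\min\{\lambda_\Theta,1\},\qquad\max_r\|a_r\|_\infty\le m^{1/4}.
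\]
The parameter Hessian of each output is block diagonal over the neurons. On $Q$, each block has norm at most $(1+L_\sigma(m^{1/4}+R))/\sqrt m$. The Lipschitz constant of $J$ on $Q$ is at most $\sqrt N$ times this number. For polynomially large $m$ it is at most $1$, and $\|K(\theta)-K_\infty\|\le\frac12\min\{\lambda_\Theta,1\}$ on $Q$. Hence (A2) and (A3) hold.

Conditionally on the initialization, Theorem~\ref{t:main} gives (i) and Theorem~\ref{t:linear} gives (ii). The failure probabilities sum to less than $\zeta$. \qed

\end{document}
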